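# Instance-Optimal Replicable Identity Testing via Variance Bounds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to universal constant factors, the number of samples needed to test identity to a given distribution $p$ on a finite domain when the tester must be $\rho$-*replicable*. This means that two runs with the same coins and independent samples agree with probability at least $1-\rho$, whichever distribution is sampled. The result holds for every $p$, every $\rho\le 1$, every error probability $\delta\le 1/3$, and every proximity parameter for which a far distribution exists. The upper and lower bounds refer to the same proximity parameter. Up to constant factors and an additive $1/\rho^2$, replicability costs as much as lowering the error probability to $e^{-1/\rho^2}$.

The case $\rho=1$ is the problem that Blais, Canonne, and Gur bounded through Peetre's $K$-functional, and whose exact order was found in 2026. Our lower bound rests on converting any replicable tester into a statistic of standard deviation at most $\rho$. We also give a general, computationally inefficient, conversion of high-confidence testers into replicable ones.

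## 1 Introduction

Identity testing [3] is a basic problem of distribution testing. An algorithm is given the description of a distribution $p$ over $[n]$, a parameter $\varepsilon>0$, and independent samples from an unknown distribution $q$ over $[n]$. With probability at least $1-\delta$, it must accept if $q=p$ and reject if $\|q-p\|_1\ge\varepsilon$. We write $S(p,\varepsilon,\delta)$ for the least number of samples that suffices.

Valiant and Valiant [16] were the first to bound $S$ in terms of $p$ itself, using a truncated $\ell_{2/3}$-quasinorm. Blais, Canonne, and Gur [4] related it to the $K$-functional
$$\kappa_p(t)=\inf_{p'+p''=p}\|p'\|_1+t\|p''\|_2 .$$
For constant $\delta$ and $\varepsilon<1/2$, their main theorem places $S$ between $\Omega(\kappa_p^{-1}(1-2\varepsilon)/\varepsilon)$ and $O(\kappa_p^{-1}(1-c\varepsilon)/\varepsilon^2)$. These bounds can be polynomially far apart, and Canonne [6] asked for a tight one. Several manuscripts from 2026 answered his question for constant $\delta$. Zhang [17], who surveys them, then found the order of $S$ for all $p$, $\varepsilon$ and $\delta\le1/3$ (with a strict inequality in the definition of "far").

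None of these results constrains the tester when $0<\|q-p\|_1<\varepsilon$, so two runs on the same source may often reach opposite conclusions. Following Impagliazzo, Lei, Pitassi, and Sorrell [11], a tester $\mathcal T$ is *$\rho$-replicable* if, for **every** distribution $q$ over $[n]$,
$$\Pr_{x,x',r}[\mathcal T(x;r)\ne\mathcal T(x';r)]\le\rho .$$
Here $x,x'$ are independent sample sequences from $q$, and $r$ denotes the tester's coins. Let $R(p,\varepsilon,\rho,\delta)$ be the sample complexity under this additional requirement. Thus $R(p,\varepsilon,1,\delta)=S(p,\varepsilon,\delta)$.

Liu and Ye [13] gave a replicable uniformity tester with $\tilde O(\sqrt n/(\varepsilon^2\rho)+1/(\varepsilon^2\rho^2))$ samples, and a nearly matching lower bound for label-invariant testers. Diakonikolas, Gao, Kane, Liu, and Ye [7] and Aamand, Aliakbarpour, Chen, Narayanan, and Silwal [1] removed the invariance assumption. As far as we know, these lower bounds lose logarithmic factors, and no characterization was known for general $p$.

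Our main result is such a characterization. Let $n\ge2$ and $p_1\ge\dots\ge p_n\ge0$. Call $\varepsilon$ *admissible* if $0<\varepsilon\le2(1-p_n)$, which says exactly that some $q$ is $\varepsilon$-far from $p$. Put $\tilde p_1=\min\{p_1,1-p_1\}$ and $\tilde p_i=p_i$ for $i\ge2$, and let
$$\theta(\lambda,s)=\min\{s,\ (s\lambda)^{1/2},\ (s\lambda)^{1/3}\}.$$
For $\Lambda\ge1$, call a pair $(m,s)$ of positive reals *feasible* if
$$m\ge\frac{2\Lambda}{\varepsilon}\qquad\text{and}\qquad \frac{s\Lambda}{m}+\sum_{i=1}^n\frac{\tilde p_i}{1+\theta(m\tilde p_i,s)}\le\frac\varepsilon2 .$$
Let $M_p(\varepsilon,\Lambda)$ be the infimum of $m$ over feasible pairs. Throughout, $\asymp$, $\lesssim$ and $\gtrsim$ hide only universal constants.

▶ **Theorem 1.** *For every $p$, every admissible $\varepsilon$, every $\rho\in(0,1]$ and every $\delta\in(0,1/3]$,*
$$R(p,\varepsilon,\rho,\delta)\ \asymp\ M_p(\varepsilon,\rho^{-2})+S(p,\varepsilon,\delta)\ \asymp\ S\big(p,\varepsilon,\min\{\delta,e^{-1/\rho^2}\}\big)+\rho^{-2}.$$
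*If $\varepsilon\le1$, then $R(p,\varepsilon,\rho,\delta)\asymp M_p\big(\varepsilon,\ \rho^{-2}+\ln(1/\delta)\big)$.*

Its two main components are a lower bound and an upper bound.

▶ **Theorem 2.** *For every $p$, admissible $\varepsilon$ and $\rho\in(0,1]$, we have $R(p,\varepsilon,\rho,1/3)\gtrsim M_p(\varepsilon,\rho^{-2})$.*

▶ **Theorem 3.** *For every $p$, admissible $\varepsilon$ and $\Lambda\ge1$, an explicit tester with $O(M_p(\varepsilon,\Lambda))$ samples is $\Lambda^{-1/2}$-replicable and has error probability at most $e^{-\Lambda}/3$.*

High-confidence lower bounds do not apply in Theorem 2, since the tester may err with probability $1/3$. In the other direction, Theorem 3 must control distributions on which a high-confidence tester promises nothing.

Table 1 lists some consequences. Its first row extends the $K$-functional bounds of [4] to every $\rho$. Its last row shows that the dependence on $\rho$ varies with $p$.

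■ **Table 1** Consequences for $\delta=1/3$, proved in Section 5.

| Reference distribution | Replicable sample complexity |
|---|---|
| Any $p$, with $\varepsilon\le1$ | $\Omega\Big(\frac{\kappa_p^{-1}(1-\varepsilon)}{\varepsilon\rho}+\frac1{\varepsilon\rho^2}\Big)$ and $O\Big(\frac{\kappa_p^{-1}(1-\varepsilon/8)}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}\Big)$ |
| Uniform, any admissible $\varepsilon$ | $\Theta\Big(\frac{\sqrt{(2-\varepsilon)n}}{\varepsilon^2\rho}+\frac1{\varepsilon^2\rho^2}\Big)$ |
| $(\frac12,\frac1{2N},\dots,\frac1{2N})$, with $\varepsilon=1$ | $\Theta\big(N^{2/5}\rho^{-6/5}+\rho^{-2}\big)$ |

**Beyond identity testing.** One direction of the equivalence in Theorem 1 holds for every testing problem.

▶ **Theorem 4.** *Consider any two disjoint sets of yes- and no-distributions over a finite domain. Let $\rho\in(0,1]$ and $\delta\in(0,1/3]$. If $m$ samples distinguish the two sets with error probability $\min\{\delta,e^{-1/\rho^2}\}$, then a $\rho$-replicable tester with $O(m+\rho^{-2})$ samples distinguishes them with error probability $\delta$.*

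The tester of Theorem 4 is not computationally efficient. All our results concern the worst-case number of samples, and we do not treat expected sample size.

**Relation to earlier techniques.** The case $\rho=1$ of Theorem 1 is not new. Our functional is closely related to the per-element prices of Zhang [17]. We also take from that paper the piecewise linear scores of Section 6.2, and the plan of building a far distribution from a deterministic shift and a mean-preserving random perturbation. Such perturbations go back to Paninski [14], and [17] credits random deletions to Yu, Qin, and others. Random thresholds come from [11], and averaging a replicable tester over its coins appears in [1]. Our main new ingredients are the variance bound and interpolation argument of Section 4, and the reduction of Section 7.

### 1.1 Organization

Section 2 outlines the arguments, and Section 3 collects notation and standard facts. Section 4 develops the lower bound method. Section 5 studies $M_p$ and derives Table 1. Section 6 proves Theorems 2 and 3. Section 7 proves Theorem 4 and deduces Theorem 1.

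## 2 Technical Overview

This section is informal, and the proofs do not depend on it.

### 2.1 Warmup: The Uniform Distribution

Averaging a replicable tester over its coins gives a statistic whose mean absolute deviation is at most $\rho$. Its standard deviation may still be of order $\sqrt\rho$. We first take the majority of three runs that use the *same* coins, and only then average. The standard deviation is now at most $\rho$ under every distribution.

Let $g(\mu)$ be the mean of this statistic when the counts are independent Poisson variables with means $\mu_i$. The variance bound controls the derivatives of $g$ at every point:
$$\sum_i\mu_i(\partial_ig)^2+\sum_i\mu_i^2(\partial_i^2g)^2\lesssim\rho^2 .$$
Start from $\mu_i=m/n$. By the bound on first derivatives, a fixed perturbation by $\pm\varepsilon m/n$ changes $g$ by $O(\rho\varepsilon\sqrt m)$. By the bound on second derivatives, a perturbation with random signs changes its average by $O(\rho\varepsilon^2m/\sqrt n)$. Both changes must be $\Omega(1)$. This gives the two terms of the uniformity bound, without logarithmic losses or a symmetry assumption.

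### 2.2 A Lower Bound at the Exact Distance

For general $p$ we cannot afford to lose a constant factor in $\varepsilon$. The parameter $s$ sets a common exchange rate between distance gained and detectability. At this rate, element $i$ can lose a fraction $1/(1+\theta(m\tilde p_i,s))$ of its mass. Heavy elements are lowered deterministically, and the others are multiplied by a random factor $z_i^{\pm1}$. We need only one successful outcome, so second moment bounds suffice even when $\rho$ is tiny.

### 2.3 Two Routes to a Replicable Tester

The explicit tester adds a convex score to the absolute value of a linear score. The variances of both are controlled by their means under every $q$. The sum is therefore either far above the threshold or sharply concentrated, and a random threshold makes the decision replicable.

For Theorem 4, subsampling turns high confidence into a large Hamming distance between typical yes- and no-inputs. We take a soft minimum, over half-samples, of the distance to the typical yes-inputs. Its square root has bounded variance under every product distribution.

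## 3 Preliminaries

**Notation.** The letters $c,C$ denote positive universal constants that may change between occurrences. We put $d=\varepsilon/2$, so $q$ is *far* exactly when $\sum_i(p_i-q_i)_+\ge d$. Testers output $1$ to reject.

For $\mu\in[0,\infty)^n$, the symbols $\mathbb E_\mu$ and $\operatorname{Var}_\mu$ refer to independent counts $X_i\sim\mathrm{Poi}(\mu_i)$. We write $|\mu|=\sum_i\mu_i$, $\mu(E)=\sum_{i\in E}\mu_i$, and $\operatorname{hel}(\mu,\mu')=\|\sqrt\mu-\sqrt{\mu'}\|_2$. Note that $(\sqrt a-\sqrt b)^2\le(a-b)^2/\max\{a,b\}$.

Given $(m,s)$, we set
$$\lambda_i=m\tilde p_i,\quad \theta_i=\theta(\lambda_i,s),\quad t_i=\frac{\theta_i}{1+\theta_i},\quad \beta_i=\frac{\lambda_i}{1+\theta_i},\quad w_i=t_i\beta_i,\quad W=\sum_iw_i .$$
Feasibility then reads
$$dm\ge\Lambda\qquad\text{and}\qquad s\Lambda+\sum_i\beta_i\le dm. \tag{1}$$

**Variance inequalities.** Let $Z$ be a square-integrable function of independent variables $X_i$, and let each $Z_i$ be a function that does not depend on $X_i$. Orthogonality and the Efron–Stein inequality [5, Chapter 3] give
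$$\sum_i\operatorname{Var}\mathbb E[Z\mid X_i]\ \le\ \operatorname{Var}Z\ \le\ \sum_i\mathbb E(Z-Z_i)^2 . \tag{2}$$

**Poisson variables.** Let $X\sim\mathrm{Poi}(u)$, let $\phi$ be bounded, and let $\gamma(u)=\mathbb E\phi(X)$, which is an entire function of $u$. The chaos expansion and the Poincaré inequality [12, Chapter 18] state that
$$\operatorname{Var}\phi(X)=\sum_{k\ge1}\frac{u^k}{k!}\gamma^{(k)}(u)^2\ \le\ u\,\mathbb E\big(\phi(X+1)-\phi(X)\big)^2 . \tag{3}$$
For any $1$-Lipschitz $\phi$ and $|y|\le1$,
$$\ln\mathbb E e^{y(\phi(X)-\mathbb E\phi(X))}\le uy^2 . \tag{4}$$
To see (4), replace $X$ by a sum of $N$ Bernoulli variables of mean $u/N$. The Doob martingale has increments bounded by $1$, with conditional variances at most $u/N$. Apply $e^a\le1+a+a^2$ for $|a|\le1$, and let $N\to\infty$.

## 4 The Methodology: From Replicability to Variance

▶ **Lemma 5.** *Suppose a $\rho$-replicable tester with error $1/3$ uses $m_1$ samples. Then there is a $[0,1]$-valued statistic of $3m_1$ samples whose standard deviation is at most $\rho$ under every $q$. Its mean is at most $3/8$ under $p$, and at least $5/8$ under every far $q$.*

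**Proof.** Fix $q$ and let $a_r=\Pr_x[\mathcal T(x;r)=1]$. Replicability says that $\mathbb E_r[2a_r(1-a_r)]\le\rho$. Let $f_r$ be the majority of three runs with coins $r$ and independent samples. Writing $a=a_r$, its mean is $3a^2-2a^3$, and its variance is
$$a^2(1-a)^2(3-2a)(1+2a)\le4a^2(1-a)^2 .$$
By Minkowski's inequality, the statistic $\mathbb E_rf_r$ has standard deviation at most $\mathbb E_r[2a_r(1-a_r)]\le\rho$.

Since $3a^2-2a^3\le9a/8$, its mean under $p$ is at most $3/8$. The far case is symmetric. ◀

We next pass to Poisson counts, keeping a variance bound for all intensity vectors.

▶ **Lemma 6.** *In the setting of Lemma 5, let $\varepsilon$ be admissible and let $J\ge1$ be an integer. Put $m=12Jm_1$ and $\sigma^2=513\rho^2/J$. Then $dm\ge\sigma^{-2}$. Moreover, there is a $[0,1]$-valued function $f$ of the counts such that, with $g(\mu)=\mathbb E_\mu f$,*

1. *$\operatorname{Var}_\mu f\le\sigma^2$ for all $\mu\in[0,\infty)^n$;*
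2. *$g(mq)-g(mp)\ge1/8$ for all far $q$.*

**Proof.** Let $f_0$ be the average of $J$ independent copies of the statistic of Lemma 5. It uses $m_0=3Jm_1$ samples and has variance at most $\rho^2/J$.

Choose $q$ with $\|q-p\|_1=\varepsilon$. Along the path $(1-t)p+tq$, the Fisher information of one sample is at most $\varepsilon/\min\{t,1-t\}$. Integrating the Cramér–Rao inequality gives
$$\frac14\le\frac{\rho}{\sqrt J}\int_0^1\sqrt{\frac{m_0\varepsilon}{\min\{t,1-t\}}}\,dt=\rho\sqrt{\frac{8m_0\varepsilon}{J}} .$$
Hence $m_0\varepsilon\ge J/(128\rho^2)$. This implies both $dm\ge\sigma^{-2}$ and $2/m_0\le512\rho^2/J$.

Let $\chi$ equal $0$ up to $m_0$, equal $1$ from $2m_0$ on, and be linear in between. Take $N\sim\mathrm{Poi}(|\mu|)$ and an independent sequence $\xi_1,\xi_2,\dots$ of samples from $\mu/|\mu|$. Define $f$ as the conditional expectation of $\chi(N)f_0(\xi_1,\dots,\xi_{m_0})$ given the counts of the first $N$ samples. This function does not depend on $\mu$. By (3),
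$$\operatorname{Var}\chi(N)\le\frac{|\mu|\Pr[N<2m_0]}{m_0^2}=\frac{\mathbb E[N\mathbf 1_{N\le2m_0}]}{m_0^2}\le\frac2{m_0}.$$
The variance of a product of two independent $[0,1]$-valued variables is at most the sum of their variances. This proves the first item, the case $\mu=0$ being trivial.

If $|\mu|=m=4m_0$, then $\mathbb E\chi(N)\ge1/2$ by Chebyshev's inequality. This proves the second item. ◀

The next lemma describes two ways of moving $\mu$ that change $g$ only slightly.

▶ **Lemma 7.** *Let $f$ be bounded, with $\operatorname{Var}_\mu f\le\sigma^2$ for all $\mu$, and let $g(\mu)=\mathbb E_\mu f$.*

*(a) For all $\mu,\mu'$, we have $|g(\mu)-g(\mu')|\le2\sigma\operatorname{hel}(\mu,\mu')$.*

*(b) Fix $\nu\in[0,\infty)^n$, a subset $L$ of its support, and numbers $z_i>1$ for $i\in L$. Independently for $i\in L$, let $\mu_i=\nu_iz_i$ with probability $1/(1+z_i)$, and $\mu_i=\nu_i/z_i$ otherwise. Let $\mu_i=\nu_i$ for $i\notin L$. For $i\in L$, the variable $\mu_i$ has mean $\nu_i$ and variance $V_i=\nu_i^2(z_i-1)^2/z_i$. If $V_i\le16\nu_i$ for all $i\in L$, then*
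$$\mathbb E|g(\mu)-g(\nu)|\le\sigma+C\sigma\Big(\sum_{i\in L}\frac{V_i^2}{\nu_i^2z_i}\Big)^{1/2}.$$

**Proof.** (a) By (2) and the term $k=1$ of (3), we have $\sum_i\mu_i(\partial_ig)^2\le\sigma^2$. So the gradient of $g$ in the variables $\sqrt{\mu_i}$ has norm at most $2\sigma$.

(b) Put $\phi=|f-g(\nu)|$. Then $\mathbb E_\nu\phi\le\sigma$. For every $\mu$ we have $\operatorname{Var}_\mu\phi\le\sigma^2$ and $|g(\mu)-g(\nu)|\le\mathbb E_\mu\phi$.

For $t\in[0,1]$, form $\mu^t$ by giving each coordinate in $L$, independently, its random value with probability $t$ and the value $\nu_i$ otherwise. Let $\Gamma(t)=\mathbb E\,\mathbb E_{\mu^t}\phi$. It suffices to bound $\Gamma(1)-\Gamma(0)$.

Fix $t\in(0,1)$. Let $\phi_i(k)$ be the mean of $\phi$ when the $i$-th count is $k$ and the other counts are drawn from the mixture defined by $\mu^t$. Let $\gamma_i(u)$ be the mean of $\phi_i$ under $\mathrm{Poi}(u)$. Then
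$$\Gamma'(t)=\sum_{i\in L}\big(\mathbb E\gamma_i(\mu_i)-\gamma_i(\nu_i)\big).$$

Write $u_i=\nu_iz_i$ and $l_i=\nu_i/z_i$, and let $\sigma_i^2$ be the variance of $\phi_i$ under $\mathrm{Poi}(u_i)$. We have $(u_i-l_i)^2/u_i\le4V_i/\nu_i\le64$. Expand $\gamma_i''$ around $u_i$, and apply Cauchy–Schwarz and (3). For $y\in[l_i,u_i]$ this gives
$$|\gamma_i''(y)|\le\sum_{k\ge0}|\gamma_i^{(k+2)}(u_i)|\frac{(u_i-l_i)^k}{k!}\le\frac{\sigma_i}{u_i}\Big(\sum_{k\ge0}\frac{(k+1)(k+2)\,64^k}{k!}\Big)^{1/2}\le\frac{C\sigma_i}{u_i}.$$
Since $\mathbb E\mu_i=\nu_i$, the $i$-th term of $\Gamma'(t)$ has absolute value at most $CV_i\sigma_i/u_i$.

The function $\phi_i$ is the average of $k\mapsto\mathbb E_{\mu^t}[\phi\mid X_i=k]$ over the coordinates of $\mu^t$ other than $i$. Also, $\mu_i^t=u_i$ with probability $t/(1+z_i)$. Convexity of the variance and (2) therefore give
$$\sum_{i\in L}\frac{t\sigma_i^2}{1+z_i}\le\mathbb E\sum_{i\in L}\operatorname{Var}_{\mu^t}\mathbb E_{\mu^t}[\phi\mid X_i]\le\sigma^2 .$$
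By Cauchy–Schwarz,
$$|\Gamma'(t)|\le\frac{C\sigma}{\sqrt t}\Big(\sum_{i\in L}\frac{V_i^2(1+z_i)}{u_i^2}\Big)^{1/2}.$$
Use $(1+z_i)/u_i^2\le2/(\nu_i^2z_i)$ and integrate over $t$. ◀

## 5 The Functional $M_p$

The value $M_p(\varepsilon,\Lambda)$ is finite, because $(m,\sqrt m)$ is feasible for large $m$. It is at least $\Lambda$, and it scales as follows.

▶ **Proposition 8.** *For $K\ge1$, we have $\sqrt K\,M_p(\varepsilon,\Lambda)\le M_p(\varepsilon,K\Lambda)\le K\,M_p(\varepsilon,\Lambda)$.*

**Proof.** If $(m,s)$ is feasible for $K\Lambda$, then $(m/\sqrt K,s\sqrt K)$ is feasible for $\Lambda$. If $(m,s)$ is feasible for $\Lambda$, then $(Km,s)$ is feasible for $K\Lambda$. ◀

Theorems 2 and 3 give $R(p,\varepsilon,\rho,1/3)\asymp M_p(\varepsilon,\rho^{-2})$. Table 1 thus follows from the estimates below with $\Lambda=\rho^{-2}$.

### 5.1 Comparison with the $K$-Functional

Let $\kappa_p^{-1}(y)=\inf\{t>0:\kappa_p(t)\ge y\}$. As in [4], the comparison goes through the effective support of $p$.

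▶ **Proposition 9.** *For $0<\varepsilon\le1$,*
$$\frac{\sqrt\Lambda\,\kappa_p^{-1}(1-\varepsilon)+\Lambda}{\varepsilon}\ \lesssim\ M_p(\varepsilon,\Lambda)\ \lesssim\ \frac{\sqrt\Lambda\,\kappa_p^{-1}(1-\varepsilon/8)+\Lambda}{\varepsilon^2}.$$

**Proof.** Let $(m,s)$ be feasible. The elements with $\theta_i\le1$ have total $\tilde p$-mass at most $2d=\varepsilon$. If $\theta_i>1$, then $\theta_i\le s\lambda_i$, so $\beta_i\ge1/(2s)$. By (1), there are at most $2sdm\le2(dm)^2/\Lambda$ such elements. Together with element $1$, they form a set $E$ with $|E|\le3(dm)^2/\Lambda$ and $p(E)\ge1-\varepsilon$. Cauchy–Schwarz gives $\kappa_p(\sqrt{|E|})\ge p(E)$. With $dm\ge\Lambda$, this proves the lower bound.

For the upper bound, let $t=\kappa_p^{-1}(1-\varepsilon/8)$ and $N=\min\{n,\lceil4t^2\rceil\}$. If $N<n$, put $p_i''=\min\{p_i,p_N\}$. Then $\|p''\|_2^2\le\|p''\|_1^2/N$, so $\kappa_p(t)\le1-\|p''\|_1/2$. Hence the elements after the $N$-th have total mass at most $d/2$.

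Take $m=64(\sqrt{N\Lambda}+\Lambda)/d^2$ and $s=dm/(8\Lambda)$. Then $s\ge8/d$ and $sm\ge N(8/d)^3$. By Hölder's inequality,
$$\sum_{i\le N}\frac{\tilde p_i}{1+\theta_i}\le\frac1s+\Big(\frac N{sm}\Big)^{1/2}+\Big(\frac N{sm}\Big)^{1/3}\le\frac{3d}8 .$$
As $s\Lambda/m=d/8$, the pair is feasible. ◀

### 5.2 Two Examples

**The uniform distribution.** Let $\theta$ be the common value of the $\theta_i$. Suppose first that $d\le1/2$. Feasibility forces $\theta\ge1/(2d)$ and $s\le dm/\Lambda$, which gives $m\gtrsim(\sqrt{n\Lambda}+\Lambda)/d^2$. The preceding construction with $N=n$ matches this bound.

Now let $\eta=1-d<1/2$. The second feasibility condition becomes $s\Lambda/m+\eta\le\theta/(1+\theta)$. It forces $sm/n\ge\theta^2\ge4\eta s\Lambda/m$, so $m\gtrsim\sqrt{\eta n\Lambda}+\Lambda$. Conversely, $m=15(\sqrt{\eta n\Lambda}+\Lambda)$ and $s=\eta m/(2\Lambda)$ give $\theta\ge6\eta$, which makes the pair feasible.

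**One heavy element.** Let $p=(\frac12,\frac1{2N},\dots,\frac1{2N})$ and $\varepsilon=1$. (For high confidence, [17] attributes this type of example to TP Lab.) The second condition reads
$$\frac{2s\Lambda}m+\frac1{1+\theta_1}\le\frac{\theta_2}{1+\theta_2}.$$
It implies $\theta_1\theta_2\ge1$ and $s\Lambda/m\le\theta_2$. Since $\theta_1\le s$ and $\theta_2\le\sqrt{sm/N}$, we get $(N/m)^{1/3}\le s\le m^3/(N\Lambda^2)$. Hence $m\ge N^{2/5}\Lambda^{3/5}$.

Conversely, take $m=C(N^{2/5}\Lambda^{3/5}+\Lambda)$ and $s=\sqrt{m/\Lambda}$. For large $C$ we have $s\ge8$, $\theta_1\ge s/2$ and $\theta_2\ge8/s$. The left side of the condition is then at most $4/s$, and the right side is at least $4/s$.

## 6 Identity Testing with Replicable Outputs

### 6.1 The Lower Bound

**Proof of Theorem 2.** Put $\Lambda=2^{12}\rho^{-2}$. Let $C_1\ge1280$ be a universal constant fixed at the end; no constant $C$ below depends on it. Apply Lemma 6 to an optimal tester, with a constant $J$ large enough that $\sigma^{-2}\ge C_1\Lambda$. Then $m\lesssim R(p,\varepsilon,\rho,1/3)$ and $dm\ge C_1\Lambda$. By Proposition 8, it suffices to find $s$ satisfying (1).

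Let $A=\sum_i\lambda_i\le m$. By the definition of $\tilde p$, every $\lambda_i$ is at most $A/2$. If $A<dm$, any small enough $s$ works, so assume $A\ge dm\ge C_1\Lambda$.

The continuous function $s\mapsto W/s$ tends to $A$ as $s\to0$ and to $0$ as $s\to\infty$. Fix $s$ with $W=4s\Lambda$, and suppose that (1) fails. Put $\beta_i'=\lambda_i/(1+\theta_i/2)$. Since $\beta_i'\ge\beta_i+w_i/2$,
$$\sum_i\beta_i'>dm+s\Lambda. \tag{5}$$
We will construct a far $q$ with $|g(mq)-g(mp)|<1/8$, contradicting Lemma 6.

If $0<\theta_i<s$, then $s\lambda_i=\max\{\theta_i^2,\theta_i^3\}$, and so
$$s\lambda_i\le\theta_i^2(1+\theta_i),\qquad\lambda_i\le\theta_i(1+\theta_i). \tag{6}$$
Let $L=\{i\ge2:0<\theta_i<s\}$ and $H=[n]\setminus L$. Every element of $H$ has $\theta_i=s$ or $\lambda_i=0$, except possibly element $1$, to which (6) then applies. Hence
$$\sum_{i\in H}\frac{\lambda_i}{(1+\theta_i)^2}\le\frac Ws+1\le5\Lambda,\qquad B:=\sum_{i\in H}\beta_i'\le\sqrt{20A\Lambda}\le\frac A8, \tag{7}$$
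where the bound on $B$ uses Cauchy–Schwarz.

**Step 1: a deterministic shift.** We obtain $\nu\ge0$ from $mp$ by removing total mass $B$ from $H$.

- If $\lambda(L)\ge A/4$, remove $\beta_i'$ from each $i\in H$. By (7), $\operatorname{hel}(\nu,mp)^2\le20\Lambda$.
- Otherwise $\lambda(H)>3A/4$. Since all $\lambda_i\le A/2$, we can split $H$ greedily into $H^+$ and $H^-$, each of $\lambda$-mass at least $A/8$. Remove $B\lambda_i/\lambda(H^-)$ from each $i\in H^-$. Then $\operatorname{hel}(\nu,mp)^2\le8B^2/A\le160\Lambda$.

**Step 2: a random perturbation.** Draw $\mu$ as in Lemma 7(b), with $z_i=1+4/\theta_i$. For $i\in L$ we have $\nu_i=\lambda_i=mp_i$, and (6) gives
$$V_i=\frac{16\lambda_i^2}{\theta_i(\theta_i+4)}\le16\lambda_i,\qquad\frac{V_i^2}{\lambda_i^2z_i}=\frac{256\lambda_i^2}{\theta_i(\theta_i+4)^3}\le\frac{256w_i}s .$$
Consequently,
$$\mathbb E|g(\mu)-g(\nu)|\le C\sigma\sqrt\Lambda,\qquad\mathbb E\big||\mu|-m\big|\le B+4\sqrt A\le C\sqrt{A\Lambda}. \tag{8}$$

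Let $D(\mu)=\sum_i(mp_i-\mu_i)_+$. The elements of $H$ contribute exactly $B$. The term of an element $i\in L$ has mean $\lambda_i(z_i-1)/(z_i+1)=\beta_i'$. By (6), its variance is at most
$$\frac{\lambda_i^2(1-1/z_i)^2}{1+z_i}\le\frac{8\lambda_i^2\theta_i}{(1+\theta_i)^3}\le8sw_i .$$
Thus $\operatorname{Var}D\le32s^2\Lambda$. By (5) and Chebyshev's inequality, $\Pr[D<dm]\le32/\Lambda\le1/128$.

Let $Y$ be the sum of those $\mu_i$ with $\mu_i\ge mp_i$. We claim that $\Pr[Y\ge A/16]\ge1/32$. In the second case of Step 1, the set $H^+$ guarantees $Y\ge A/8$. In the first case, the contribution of $L$ to $Y$ has mean at least $\lambda(L)/2$, and its second moment is at most
$$\mathbb E[\mu(L)^2]\le\lambda(L)^2+16\lambda(L)\le2\lambda(L)^2 .$$
The Paley–Zygmund inequality gives the claim.

Apply Markov's inequality to both quantities in (8), each with failure probability $1/128$. Since $3/128<1/32$, some outcome $\mu$ satisfies
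$$D(\mu)\ge dm,\qquad Y\ge\frac A{16},\qquad\big||\mu|-m\big|\le C\sqrt{A\Lambda},\qquad|g(\mu)-g(\nu)|\le C\sigma\sqrt\Lambda .$$

**Step 3: normalization.** If $|\mu|\ge m$, scale all coordinates down to total mass $m$. Otherwise, scale up the coordinates counted in $Y$ by a common factor until the total is $m$. Neither operation decreases $D$, so the result is $mq$ for a far distribution $q$. Moreover,
$$\operatorname{hel}(\mu,mq)^2\le\frac{(|\mu|-m)^2}{\min\{m,Y\}}\le C\Lambda .$$

Apply Lemma 7(a) to Steps 1 and 3. Together with Step 2, it gives
$$|g(mq)-g(mp)|\le C\sigma\sqrt\Lambda\le C/\sqrt{C_1}.$$
For large enough $C_1$, this is less than $1/8$. ◀

### 6.2 The Upper Bound

#### 6.2.1 The score of one element

Fix $\lambda,s>0$. We drop the index $i$ from the notation of Section 3, and write $x=\mu-\lambda$ for $\mu\ge0$. Let $j=\lfloor\lambda\rfloor+1$, $h=\max\{1,\sqrt\lambda\}$ and $a(\mu)=\mathbb E_\mu(X-j)_+$. Define a score, its mean, and its weight by
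$$\psi(k)=(k-j)_+-a(\lambda)-a'(\lambda)(k-\lambda),\qquad b(\mu)=\mathbb E_\mu\psi(X),\qquad\omega=t+\frac{ht^2}\beta .$$

▶ **Lemma 10.** *We have $b(\lambda)=0$ and $b(\mu)\ge c\min\{x^2/h,|x|\}$. For $|y|\le1$,*
$$\ln\mathbb E_\mu e^{y(\psi(X)-b(\mu))}\le Cy^2\big(b(\mu)+\lambda^2/h^2\big).$$

**Proof.** We have $a'(\mu)=\Pr_\mu[X\ge j]$, so $b(\lambda)=b'(\lambda)=0$ and $b''(\mu)=\Pr_\mu[X=\lfloor\lambda\rfloor]$. This probability is at least $c/h$ whenever $|x|\le h/2$. For $\lambda<1$ that is immediate, and for $\lambda\ge1$ it follows from Stirling's formula. Convexity now gives the lower bound on $b$.

The score is $1$-Lipschitz, so (4) bounds the log-moment generating function by $\mu y^2$. This suffices if $\mu\ge2\max\{1,\lambda\}$, since then $b(\mu)\gtrsim\mu$. It also suffices if $\lambda\ge1$ and $\mu\le2\lambda$.

In the remaining case, $\lambda<1$ and $\mu<2$. Put $Y=\psi(X)-\psi(0)$. Then $|Y|\le X$ always, and $|Y|\le\lambda$ when $X=1$. The log-moment generating function is therefore at most
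$$\mathbb E[e^{yY}-1-yY]\le y^2\,\mathbb E[Y^2e^{|Y|}]\lesssim y^2(\lambda^2+\mu^2)\lesssim y^2(\lambda^2+b(\mu)).$$
◀

▶ **Lemma 11.** *We have $\omega\le2s$, $t^2\lambda\le sw$ and $\omega^2\lambda^2/h^2\le4sw$. There is a universal $C_0$ such that, for all $\mu\ge0$,*
$$6t|x|\le\beta/2+C_0\,\omega b(\mu), \tag{9}$$
$$(-x)_+\le\beta-w/2-2tx+C_0\,\omega b(\mu). \tag{10}$$
*If $t\ge1/4$, then (10) also holds with $x_+$ on the left.*

**Proof.** Note that $\omega=t+h\theta t/\lambda$ and $t\le\theta\le s$. The second summand is at most $\theta^2/\lambda\le s$ if $\lambda\le1$, and at most $\theta\le s$ otherwise. So $\omega\le2s$.

Next, $t^2\lambda=\theta w\le sw$ and $\theta^2t^2=\theta^3w/\lambda\le sw$. Hence $\omega^2\lambda^2/h^2\le2t^2\lambda+2\theta^2t^2\le4sw$.

Inequality (9) is trivial if $t|x|\le\beta/12$. Otherwise Lemma 10 gives
$$\omega b(\mu)\ge c\min\{t^2x^2/\beta,\ t|x|\}\ge ct|x|/12 .$$

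For $x\le0$, inequality (10) follows from $(1-2t)|x|\le(1-t)^2\lambda=\beta-w$. For $x>0$, it follows from (9) and $w\le\beta$. If $t\ge1/4$, then $x_++2tx\le6t|x|$, so (9) also gives the last claim. ◀

#### 6.2.2 Proof of Theorem 3

Fix a feasible pair $(m,s)$ with $m\le2M_p(\varepsilon,\Lambda)$. In one *round*, draw $\mathrm{Poi}(m)$ samples and let $X_i$ be their counts. If $p_1>1/2$, redefine $X_1$ as the number of samples different from $1$ in a second, independent batch of $\mathrm{Poi}(m)$ samples.

The $X_i$ are independent Poisson variables. Let $\mu_i$ be their means and $x_i=\mu_i-\lambda_i$. Then $m(p_i-q_i)_+=(-x_i)_+$, except that $m(p_1-q_1)_+=(x_1)_+$ when $p_1>1/2$.

We construct statistics $Q,Z$ and a number $G\ge s\Lambda$ such that $\tau(q):=\mathbb EQ+|\mathbb EZ|$ is nonnegative and has the following properties.

- **(i)** $\tau(p)=0$, and $\tau(q)\ge G$ for every far $q$.
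- **(ii)** For every $q$, each $Y\in\{Q,Z\}$ and all $|y|\le c/s$, we have $\ln\mathbb Ee^{y(Y-\mathbb EY)}\le Cy^2s\,(G+\tau(q))$.

**The main case.** Suppose that $p_1\le1/2$ or $t_1\ge1/4$. Summing over the elements with $\lambda_i>0$, let
$$Q=C_0\sum_i\omega_i\psi_i(X_i),\qquad Z=2\sum_it_i(X_i-\lambda_i),\qquad G=s\Lambda+W/2 .$$
Clearly $\tau\ge0$ and $\tau(p)=0$. For far $q$, summing (10) gives $dm\le\sum_i\beta_i-W/2+\tau(q)$. Together with (1), this proves (i).

For $|y|\le1/(2C_0s)$, Lemmas 10 and 11 bound the log-moment generating function of $Q-\mathbb EQ$ by $Cy^2s(\mathbb EQ+W)$. For $|y|\le1/(2s)$, inequality (4) bounds that of $Z-\mathbb EZ$ by $4y^2\sum_it_i^2\mu_i$. If $s\ge1$, then (9) gives
$$t_i^2\mu_i\le t_i^2\lambda_i+t_i^2|x_i|\le2sw_i+sC_0\omega_ib_i(\mu_i).$$
If $s<1$, then $t_i\le s$ and $t_i\lambda_i\le2w_i$, so
$$\sum_it_i^2\mu_i\le s\sum_it_i\mu_i\le s\,(2W+|\mathbb EZ|).$$
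In either case (ii) follows.

**The remaining case.** Suppose that $p_1>1/2$ and $t_1<1/4$. Then all $t_i<1/4$ and $\sum_i\lambda_i=2\lambda_1$, so (1) gives $dm\ge3\lambda_1/2$. Every far $q$ therefore has $x_1\ge dm-\lambda_1\ge dm/3$.

Take $Q=0$, $Z=X_1-\lambda_1$ and $G=dm/3$, and reset $s=1/3$. Then $G\ge s\Lambda$ and (i) holds. Property (ii) follows from (4), because $\mu_1\le2G+\tau(q)$.

**The tester.** Average $Q$ and $Z$ over $J$ independent rounds, where $J$ is a large constant, and put $T=\bar Q+|\bar Z|$. Choose $U$ uniformly from $[G/4,G/2]$, and reject if $T\ge U$.

By (ii) and the Chernoff bound, every $q$ satisfies
$$\Pr\big[|T-\tau(q)|\ge(G+\tau(q))/4\big]\le4e^{-cJG/s}\le4e^{-cJ\Lambda}.$$
Outside this event, the tester accepts if $q=p$ and rejects if $\tau(q)\ge G$. This proves correctness. It also bounds the disagreement probability by $8e^{-cJ\Lambda}$ when $\tau(q)\ge G$.

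Suppose now that $\tau(q)<G$. By (ii), $\bar Q$ and $\bar Z$ have variance $O(sG/J)$. Two independent copies $T,T'$ therefore fall on opposite sides of $U$ with probability at most
$$\frac{4\,\mathbb E|T-T'|}G\le C\sqrt{\frac s{JG}}\le\frac C{\sqrt{J\Lambda}} .$$
The batch sizes are part of the coins, so the two runs actually share them. Sharing more coins cannot increase the disagreement probability, because $a\mapsto2a(1-a)$ is concave.

Finally, accept without sampling if the batches would need more than $4Jm$ samples in total. This has probability at most $e^{-cJm}\le e^{-cJ\Lambda}$. For a large enough constant $J$, the error is at most $e^{-\Lambda}/3$ and the disagreement probability is at most $\Lambda^{-1/2}$. ◀

## 7 From Confidence to Replicability

### 7.1 A Reduction for All Properties

The construction uses the Hamming distance to a set of good inputs, as do the reductions from robustness to privacy [2, 10]. Choosing one sample from each pair is the device of [15]. The variance estimate is a self-bounding argument in the style of [5].

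**Proof of Theorem 4.** Let $k=\lceil50/\rho^2\rceil$. A majority vote over a constant number of runs gives a tester with $m'=O(m)$ samples and error at most $\delta_0=\delta e^{-2k}$. Put $N=2m'+k$.

**Separating the inputs.** For a sequence $y$ of length $N$, let $\phi(y)$ be the probability that this tester rejects a uniformly random subsequence of $y$ of length $m'$. Define
$$\mathcal A=\{y:\phi(y)<2^{-k-1}\},\qquad\mathcal B=\{y:1-\phi(y)<2^{-k-1}\}.$$
If $y$ and $y'$ differ in at most $k$ positions, the random subsequence avoids these positions with probability at least $2^{-k}$. In that case $\phi(y)+1-\phi(y')\ge2^{-k}$. Hence $\mathcal A$ and $\mathcal B$ are at Hamming distance greater than $k$.

Let $D(y)$ be the minimum of $k$ and the Hamming distance from $y$ to $\mathcal A$. This function is $1$-Lipschitz, vanishes on $\mathcal A$, and equals $k$ on $\mathcal B$.

**The tester.** Draw $2N$ samples $x_{j,b}$, with $j\in[N]$ and $b\in\{0,1\}$. For $\alpha\in\{0,1\}^N$, let $x_\alpha=(x_{j,\alpha_j})_{j\in[N]}$. With $\alpha$ uniform, put
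$$F=-\ln\mathbb E_\alpha e^{-D(x_\alpha)}\ge0 .$$
Reject if $\sqrt F\ge U$, where $U$ is uniform on $[1,\sqrt{k-1}]$.

**Correctness.** Under a yes-distribution, Markov's inequality gives $\Pr[x_\alpha\notin\mathcal A]\le2^{k+1}\delta_0$ for each $\alpha$. Except with probability $2^{k+2}\delta_0\le\delta$, at least half of the $x_\alpha$ lie in $\mathcal A$. Then $F\le\ln2<1$, and the tester accepts.

Under a no-distribution, except with probability $e^k2^{k+1}\delta_0\le\delta$, at most an $e^{-k}$ fraction of the $x_\alpha$ lie outside $\mathcal B$. Then $F\ge k-\ln2$, and the tester rejects.

**Replicability.** Fix $x$, and consider the distribution $\pi(\alpha)=2^{-N}e^{F-D(x_\alpha)}$. Its relative entropy with respect to the uniform distribution is $F-\mathbb E_\pi D\le F$. Let $\pi_{j,b}=\Pr_\pi[\alpha_j=b]$. Subadditivity of entropy and Pinsker's inequality give
$$\sum_j(2\pi_{j,0}-1)^2\le2F .$$
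Define
$$F_{j,b}=-\ln\mathbb E_\alpha\big[e^{-D(x_\alpha)}\mid\alpha_j=b\big]=F-\ln(2\pi_{j,b}).$$
This quantity is nonnegative and does not depend on $x_{j,1-b}$.

Since $D$ is $1$-Lipschitz, $2\pi_{j,b}\ge2/(1+e)>1/2$. Hence $|F-F_{j,b}|\le2|2\pi_{j,b}-1|$, and so $\sum_{j,b}(F-F_{j,b})^2\le16F$. It follows that
$$\sum_{j,b}\big(\sqrt F-\sqrt{F_{j,b}}\big)^2\le16,$$
where the sum vanishes if $F=0$. By (2), $\operatorname{Var}\sqrt F\le16$ under every distribution. Two runs with the same $U$ therefore disagree with probability at most $\sqrt{32}/(\sqrt{k-1}-1)\le\rho$. ◀

**An application.** Let $n_1\ge n_2$ and $\varepsilon\le1$. By [8], independence on $[n_1]\times[n_2]$ can be tested with error $e^{-\Lambda}$ using
$$O\Big(\frac{n_1^{2/3}(n_2\Lambda)^{1/3}}{\varepsilon^{4/3}}+\frac{\sqrt{n_1n_2\Lambda}+\Lambda}{\varepsilon^2}\Big)$$
samples. By Theorem 4, the same bound with $\Lambda=\rho^{-2}+\ln(1/\delta)$ holds for $\rho$-replicable testing with error $\delta$. For constant $\delta$, a bound of this form with additional logarithmic factors appears in [7].

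### 7.2 Proof of Theorem 1

We suppress $p$ and $\varepsilon$, and put $\Lambda=\rho^{-2}$. Theorems 2, 4 and 3, in that order, give
$$M(\Lambda)+S(\delta)\ \lesssim\ R(\rho,\delta)\ \lesssim\ S(\min\{\delta,e^{-\Lambda}\})+\Lambda\ \lesssim\ M(\Lambda)+S(\delta).$$
This is the first assertion.

Now let $\varepsilon\le1$ and $\Lambda'=\ln(1/\delta)$. Some far $q$ has $\sum_i\min\{p_i,q_i\}\ge1/2$. Hence the two error probabilities of any tester with $m$ samples sum to at least $2^{-m}$, and so $S(\delta)\gtrsim\Lambda'$.

The first assertion, applied with replicability parameter $(\Lambda')^{-1/2}$, now gives $M(\Lambda')\lesssim S(\delta)$. Theorem 3 gives the converse. By Proposition 8,
$$R(\rho,\delta)\asymp M(\Lambda)+M(\Lambda')\asymp M(\Lambda+\Lambda').$$
◀
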